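\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage{algorithm}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Robust quantum minimum finding at the noiseless query cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quantum minimum finding among $N$ elements when the comparator may answer
arbitrarily on values that differ by at most $\alpha$. Quek, Canonne and Rebentrost found an
element within $2\alpha$ of the minimum with $\tilde O(\sqrt{N(1+\Delta)})$ queries, where
$\Delta$ bounds the local density of the list. A later algorithm of Mande, Paraashar and
Saurabh for kings in tournaments gives $O(\sqrt N\polylog N)$. We show that the query
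complexity at failure probability $\delta$ is $\Theta(\sqrt{N\log(1/\delta)})$, with no
density assumption, whenever $\log(1/\delta)=O(N/\log^8N)$. Imprecision therefore costs only
a constant factor. The same bound holds for finding a king, which closes the polylogarithmic
gap for that problem. If the comparator is a quantum subroutine that also errs with
probability $1/3$ on well-separated values, $O(\sqrt N)$ queries still suffice at constant
confidence. For hypothesis selection we obtain approximation factor $9$ with $O(\sqrt N)$
Scheff\'e tests, and the optimal factor $3$ with $\tilde O(\sqrt N)$ Scheff\'e evaluations,
again at constant confidence.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

The algorithm of D\"urr and H{\o}yer \cite{DH} finds the smallest of $N$ elements with
$O(\sqrt N)$ comparisons. It keeps a current element, the \emph{pivot}, and repeatedly
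searches for a smaller one. This relies on transitivity: an element that beats the current
pivot also beats every earlier pivot. A comparator of limited resolution, such as a
statistical test, need not be transitive.

Quek, Canonne and Rebentrost \cite{QCR} dealt with this by assuming that at most $2\Delta$
elements lie within the resolution $\alpha$ of any given element. Their algorithm makes
$\tilde O(\sqrt{N(1+\Delta)})$ queries, so its speedup vanishes on dense lists. One can avoid
the assumption by comparing each candidate with all earlier pivots \cite{MPS}, but there are
about $\log N$ of these, and every step of the search pays for them. We show that neither
overhead is needed, even when the failure probability is almost exponentially small.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ with $N\ge2$, and $\log$ is the binary logarithm. The failure
probability $\delta$ satisfies $2^{-N}\le\delta\le1/3$, and
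\[
L=\lceil\log(1/\delta)\rceil .
\]
Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ omits polylogarithmic factors. All
our query bounds are worst-case bounds.

\subsection{Problem statement and results}

\begin{problem}[Robust minimum finding]\label{prob:min}
Unknown reals $x_1,\dots,x_N$ are accessible through a comparator that is correct on $u,v$ if
$|x_u-x_v|>\alpha$ and arbitrary otherwise. Find $y$ with $x_y\le\min_ux_u+2\alpha$.
\end{problem}

The error $2\alpha$ is the smallest possible \cite{AFHN,AFJOS}. The comparator's answers form
a tournament on $[N]$. A \emph{king} is a vertex from which every other vertex can be reached
along at most two wins, and every king solves Problem~\ref{prob:min}. Our main result is the
following.

\begin{theorem}\label{thm:main}
There is a quantum algorithm that finds a king of any $N$-vertex tournament, and hence solves
Problem~\ref{prob:min}, with probability at least $1-\delta$ using
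\[
O\bigl(\sqrt{NL}+L\log^4N\bigr)
\]
queries. Both tasks require $\Omega(\sqrt{NL})$ queries, even if the comparator never errs.
Their complexity is therefore $\Theta(\sqrt{N\log(1/\delta)})$ for $L=O(N/\log^8N)$.
\end{theorem}

The algorithm does not need to know $\alpha$. It also works against the adaptive adversary of
\cite{QCR}, by means of one query with both indices in superposition. We show that such a
query is necessary. If the pivot is always classical, as it is in \cite{QCR}, that adversary
forces $\Omega(\sqrt{N(1+\Delta)})$ queries (Theorem~\ref{thm:classical}).

We next allow the comparator to be a quantum subroutine. It is correct with probability at
least $2/3$ when $|x_u-x_v|>\alpha$, and has an arbitrary output distribution otherwise.

\begin{theorem}\label{thm:bounded}
With such a bounded-error comparator, Problem~\ref{prob:min} can be solved with probability
at least $1-\delta$ using $O(\sqrt N\log(1/\delta))$ queries.
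\end{theorem}

The application considered in \cite{QCR} is the following.

\begin{problem}[Hypothesis selection]
Given distributions $p_1,\dots,p_N$ and samples from an unknown distribution $q$, find $j$
with $\|p_j-q\|_1\le C\min_i\|p_i-q\|_1+\varepsilon$.
\end{problem}

There, $C=9$ is obtained with $\tilde O(\sqrt{N(1+\Delta)})$ Scheff\'e tests. We call the
computation of the numbers that one test compares a \emph{Scheff\'e evaluation}
(Section~\ref{sec:app}).

\begin{theorem}\label{thm:hyp}
Let $0<\varepsilon<1$ and $\delta\ge2^{1-N}$. With $O(\varepsilon^{-2}\log(N/\delta))$ samples
from $q$, hypothesis selection can be solved with probability at least $1-\delta$
\begin{enumerate}
\item[(a)] for $C=9$, using $O(\sqrt{NL}+L\log^4N)$ quantum Scheff\'e evaluations;
\item[(b)] for $C=3$, using $\sqrt N\,\delta^{-3}\polylog(N/(\varepsilon\delta))$ quantum
Scheff\'e evaluations.
\end{enumerate}
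\end{theorem}

No factor below $3$ is possible with a sample size independent of the domain
\cite{BKM,AACS}.

\subsection{Related work}

\emph{Imprecise comparisons and kings.} The classical problem was studied by Ajtai et al.\
\cite{AFHN} and Acharya et al.\ \cite{AFJOS}. A standard method is to discard, repeatedly,
everything that fails to beat a pivot. Mande, Paraashar and Saurabh \cite{MPS} implemented it
with Grover search. They proved that finding a king with constant error takes
$O(\sqrt N\polylog N)$ and $\Omega(\sqrt N)$ quantum queries. This is the closest earlier
work, and it already removes $\Delta$ for a fixed comparator. To our knowledge it is the best
previous bound, and it is the one used in \cite{BK} and \cite[Theorem~2.9]{AK}.

\emph{Search with unreliable subroutines.} H{\o}yer, Mosca and de Wolf \cite{HMW} interleaved
amplitude amplification with increasingly careful tests; see also variable-time search
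\cite{Amb}. Section~\ref{sec:nested} uses their recursion. Wang and Ying \cite{WY} obtained
$O(\sqrt N)$ queries for bounded-error comparisons in a total order. Recently Bae \cite{Bae}
obtained $O(\sqrt NL+L^2)$ queries for approximate minimization from numerical estimates of
the values. He too maintains a bound on the surviving weight at each depth of the recursion.
His algorithm uses the order of the numerical scores, which a comparator does not provide.

\emph{Small error.} The bound $\Theta(\sqrt{NL})$ for search is due to Buhrman, Cleve, de Wolf
and Zalka \cite{BCWZ}. Their algorithm runs exact search once for each small number of
solutions, and the same method lists all solutions \cite{GW}. It needs exactly known
amplitudes, whereas the amplitudes produced by the recursion of \cite{HMW} depend on the
input. Our main technical step is to combine the two methods (Section~\ref{sec:robust}). For
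this we apply trigonometric interpolation on a clock register, which Alase \cite{Ala} used for
scalar functions of a unitary, to an entire query algorithm.

\emph{Hypothesis selection.} Factor $3$ is achievable classically in nearly linear time
\cite{ABS,AACS,Zou}. Theorem~\ref{thm:hyp}(b) is a direct quantum implementation of the
pruning strategy of \cite{ABS,AACS}.

\subsection{Organization}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:nested} constructs a sampler.
Section~\ref{sec:sieve} uses the sampler to choose pivots and proves
Theorem~\ref{thm:bounded}. Section~\ref{sec:robust} proves Theorem~\ref{thm:main} and the
lower bounds. Section~\ref{sec:app} treats hypothesis selection.

\section{Minimum finding with a noisy comparator}\label{sec:model}

\begin{defn}[Comparators]
A \emph{fixed comparator} is a unitary $\ket{u,v,b}\mapsto\ket{u,v,b\oplus O(u,v)}$, where the
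bit $O(u,v)$ indicates whether $x_u<x_v$ whenever $|x_u-x_v|>\alpha$. A \emph{bounded-error
comparator} is a unitary $\sum_{u,v}\ket{u,v}\bra{u,v}\otimes U_{uv}$ such that, whenever
$|x_u-x_v|>\alpha$, measuring the first qubit of $U_{uv}\ket0$ gives that indicator with
probability at least $2/3$. A query is one use of the unitary or its inverse, possibly
controlled.
\end{defn}

The adaptive adversary of \cite{QCR} chooses the bits $O(u,v)$ during the run, but must keep a
bit fixed once the answer to some query depends on it. An initial query on the uniform
superposition over all pairs therefore turns it into a fixed comparator.

A \emph{match} between $u\ne v$ is one query on fresh workspace, with the smaller index given
first. The element reported to have the smaller value wins. Let $\pi(u,v)$ be the probability
that $u$ wins, and let an element always lose against itself, so $\pi(u,u)=0$. Then
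\begin{equation}\label{eq:pi}
\pi(u,v)>\tfrac13\ \Rightarrow\ x_u\le x_v+\alpha,
\qquad
\pi(u,v)<\tfrac23\ \Rightarrow\ x_v\le x_u+\alpha .
\end{equation}
For a fixed comparator we say that $u$ \emph{beats} $v$ if $\pi(u,v)=1$. This defines a
tournament, and every tournament arises when all values are close.

A \emph{$k$-series} of $u$ against $v$ consists of $c_0k$ matches, and $u$ passes if it wins at
least $3/5$ of them. Let $b_k(u,v)$ be the probability of passing. Two opponents cannot both
pass the same series. Together with Hoeffding's inequality this gives, for a large enough
constant $c_0$,
\begin{equation}\label{eq:series}
b_k(u,v)+b_k(v,u)\le1,
\qquad
\begin{cases}
b_k(u,v)\ge1-2^{-k-7}&\text{if }\pi(u,v)\ge2/3,\\
b_k(u,v)\le2^{-k-7}&\text{if }\pi(u,v)\le1/2.
\end{cases}
\end{equation}
For a fixed comparator $b_k=\pi$, and one match replaces a series.

Our classical subroutine finds a coin of low bias with a nearly linear number of tosses.
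Grossman and Moshkovitz \cite{GM} proved a result of this kind. We prove the version we need
by elimination in the style of \cite{EMM}.

\begin{lemma}[Choosing a coin]\label{lem:coin}
There is a procedure that, given $r\ge2$ coins, makes $O(r\log^3r)$ tosses and returns one of
them. If at least $r/4$ coins have heads probability at most $\tau$, then with probability at
least $1-2^{-r}$ the returned coin has heads probability at most $\tau+0.01$.
\end{lemma}

\begin{proof}
Let $h=\lceil\log_8r\rceil$ and $\epsilon=1/(200h)$. While $m\ge2$ coins remain, toss each
$\lceil Cr/(m\epsilon^2)\rceil$ times and keep the $\lceil m/8\rceil$ with the fewest heads.
One coin remains after $h$ rounds and $O(rh^3)$ tosses.

Call a coin misjudged in a round if its frequency of heads is off by more than $\epsilon$.
These events are independent, each of probability at most $2e^{-2Cr/m}$. For a large constant
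$C$, at least $m/16$ coins are misjudged with probability at most
$2^m(2e^{-2Cr/m})^{m/16}\le4^{-r}$. Suppose this happens in no round, which fails with
probability at most $h4^{-r}\le2^{-r}$.

If a quarter of the current coins have heads probability at most $\tau'$, then more than
$3m/16$ coins have frequency at most $\tau'+\epsilon$. Hence so do all the coins kept. More than
half of those are not misjudged, and so have heads probability at most $\tau'+2\epsilon$. By
induction the last coin has heads probability at most $\tau+2h\epsilon$.
\end{proof}

\section{Nested amplitude amplification}\label{sec:nested}

\begin{fact}[\cite{BHMT}]\label{fact:aa}
Let a unitary circuit $A$, started on $\ket0$, accept with probability $p=\sin^2\theta$, where
$0<\theta\le\pi/2$. For odd $m$, applying $(m-1)/2$ rounds of amplitude amplification uses $A$
or $A^{-1}$ a total of $m$ times and multiplies the accepting component by
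$\sin(m\theta)/\sin\theta$. For $m=3$ this factor is $3-4p$. If $p<1$, then $A\ket0$ lies in the
span of two orthonormal eigenvectors of the amplification iterate, with eigenvalues
$e^{\pm2i\theta}$.
\end{fact}

Our algorithms proceed in \emph{levels} $k=1,2,\dots$ and build classical sets of pivots
$\emptyset=P_0\subseteq P_1\subseteq\cdots$, adding at most one pivot per level. An element
passes \emph{test $k$} if it passes a $k$-series against every pivot in $P_k$. This test costs
$O(k^2)$ queries. The \emph{weight} of $u$ is its probability of passing tests $1,\dots,k$:
\[
w_k(u)=\prod_{i=1}^k\prod_{v\in P_i}b_i(u,v),\qquad W_k=\sum_{u\in[N]}w_k(u).
\]
For a fixed comparator, $w_k$ is the indicator of the elements that beat all of $P_k$. We will
choose the pivots so that
\begin{equation}\label{eq:inv}
W_k\le s_k:=(4/5)^kN .
\end{equation}
Under this condition few elements reach the expensive tests. The next lemma uses this to
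spread their cost. It includes a dummy index $0$, needed only in Section~\ref{sec:robust}.

\begin{lemma}[Nested sampler]\label{lem:nested}
Let $J=\lfloor k/15\rfloor$ and $0\le\beta\le9^{-J}/2$. Given $P_1,\dots,P_k$, one can build a
unitary circuit $A_k$ with $O(3^J)$ queries and the following property. If \eqref{eq:inv} holds
at levels $1,\dots,k$, then there is $G\in[\frac239^J,9^J]$ such that $A_k$ accepts with output
$u\in[N]$ with probability $G(1-\beta)w_k(u)/N$, and accepts with output $0$ with probability
$G\beta$.
\end{lemma}

\begin{proof}
Let $A_0$ prepare $\sqrt\beta\ket0+\sqrt{(1-\beta)/N}\sum_{u\in[N]}\ket u$ and accept. To obtain
$A_i$, follow $A_{i-1}$ by test $i$, run coherently on fresh workspace. The dummy passes every
test, and the circuit accepts if all tests so far are passed. If $15$ divides $i$, also apply
one round of amplitude amplification to the whole circuit. Test $i$ is run
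$3^{J-\lfloor(i-1)/15\rfloor}$ times in $A_k$, so the number of queries is
$3^J\sum_iO(i^2)\,3^{-\lfloor(i-1)/15\rfloor}=O(3^J)$.

A test multiplies the probability of accepting with output $u$ by the probability that $u$
passes. An amplification multiplies all these probabilities by a common factor. So the claimed
formulas hold with $G=\prod_{j=1}^J(3-4p_j)^2\le9^J$, where $p_j$ is the acceptance probability
just before the $j$th amplification. Since $(4/5)^{15}<1/27$,
\[
\sum_{j=1}^Jp_j\le\sum_{j=1}^J9^{j-1}(27^{-j}+\beta)\le\frac1{18}+\frac1{16}<\frac18 .
\]
Therefore $G=9^J\prod_j(1-\frac43p_j)^2\ge9^J(1-\frac83\sum_jp_j)\ge\frac239^J$.
\end{proof}

\section{Pivot-sieving quantum minimum finding}\label{sec:sieve}

We now choose the pivots. Call a pivot $y$ added at level $k$ \emph{valid} if $\pi(y,v)>1/3$ for
all $v\in P_{k-1}$. For a fixed comparator this means that $y$ beats all earlier pivots.

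\subsection{Guarantees for one level}

Algorithm~\ref{alg:level} samples candidates in proportion to their weight. It then looks for
a valid candidate that removes a constant fraction of the weight. Here $c_1,c_2$ are
sufficiently large integer constants.

\begin{algorithm}[H]
\caption{\textsc{Level}$(k,\ell)$}\label{alg:level}
\begin{enumerate}
\item Put $r=c_1\ell$, $J=\lfloor(k-1)/15\rfloor$ and $a=9^Js_{k-1}/N\le1$. Let $m$ be the
largest odd integer at most $a^{-1/2}$.
\item Repeat $80r$ times: run $A_{k-1}$ with $\beta=0$, apply $(m-1)/2$ rounds of amplification,
and measure. If fewer than $2r$ runs accept, set $P_k=P_{k-1}$ and stop. Otherwise let $Y$ be the
list of the first $r$ accepted outputs, and $Y'$ the list of the next $r$.
\item Give each entry $y$ of $Y$ a coin, tossed as follows. A uniformly random entry of $Y'$
plays a $k$-series against $y$. In addition $y$ plays $c_2k$ matches against each
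$v\in P_{k-1}$, and an \emph{alarm} is raised if it wins less than $5/12$ of them against some
$v$. The coin shows heads if the series is passed or the alarm is raised.
\item Choose a coin $y$ by Lemma~\ref{lem:coin}, and toss it $r$ more times. If at most $0.9r$ of
these tosses are heads, set $P_k=P_{k-1}\cup\{y\}$. Otherwise set $P_k=P_{k-1}$.
\end{enumerate}
\end{algorithm}

A toss costs $O(k^2)$ queries. For a fixed comparator it costs one query, because every sample
beats all of $P_{k-1}$ and the alarm can be omitted.

\begin{lemma}[One level]\label{lem:level}
\textsc{Level}$(k,\ell)$ uses $O(\ell\sqrt{N/s_k})$ queries plus $O(\ell\log^3(2\ell))$ tosses.
Suppose \eqref{eq:inv} holds at all earlier levels. Then with probability at least
$1-2^{-\ell}$ it holds at level $k$, and the new pivot, if there is one, is valid.
\end{lemma}

\begin{proof}
A run in step~2 costs $O(m3^J)=O(\sqrt{N/s_k})$ queries, and Lemma~\ref{lem:coin} bounds the
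number of tosses. In the rest of the proof we discard a constant number of events, each of
probability $O(r)e^{-\Omega(r)}$. Their total probability is at most $2^{-\ell}$ for large $c_1$.

Call $y$ \emph{suspect} if $\pi(y,v)\le1/2$ for some $v\in P_{k-1}$. For large $c_2$, the alarm
has probability at most $0.01$ if $y$ is not suspect, and at least $0.99$ if $y$ is invalid. By
Hoeffding's inequality we may assume that step~4 adds no invalid pivot.

If $W_{k-1}\le s_k$ we are done, since weights never increase. So let
$s_k<W_{k-1}\le s_{k-1}$. By Lemma~\ref{lem:nested}, $A_{k-1}$ accepts with probability
$\sin^2\theta\in[a/2,a]$. As $a^{-1/2}/3\le m\le a^{-1/2}$, we have
$1/(3\sqrt2)\le m\theta\le\pi/2$, so each run accepts with probability at least $1/20$. We may
thus assume that at least $2r$ runs accept. The entries of $Y$ and $Y'$ are then independent
samples from $\nu=w_{k-1}/W_{k-1}$.

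Put $f(y)=\sum_u\nu(u)b_k(u,y)$. By \eqref{eq:series} the mean of $f$ under $\nu$ is at most
$1/2$, so $f(y)\le3/4$ with probability at least $1/3$. A suspect element has weight
$w_{k-1}(y)\le2^{-k-6}$, again by \eqref{eq:series}. The suspect elements therefore have
$\nu$-mass at most $N2^{-k-6}/s_k\le1/64$. Since $1/3-1/64>0.3$, we may assume that at least a
quarter of the entries of $Y$ are not suspect and satisfy $f(y)\le3/4$. We may also assume that
\[
\Bigl|\frac1r\sum_{u\in Y'}b_k(u,y)-f(y)\Bigr|\le0.01\qquad\text{for all }y\in Y .
\]
A quarter of the coins then have heads probability at most $0.77$. Outside two further
discarded events, the chosen coin $y$ has heads probability at most $0.78$ and step~4 adds $y$.
This $y$ has $f(y)\le0.79$, whence $W_k\le f(y)W_{k-1}\le s_k$.
\end{proof}

\subsection{Guarantees for a sequence of levels}

Let \textsc{Sieve}$(K)$ run \textsc{Level}$(k,L+K-k+2)$ for $k=1,\dots,K$.

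\begin{lemma}[Accuracy and cost of \textsc{Sieve}]\label{lem:sieve}
Let $K=O(\log N)$. With probability at least $1-\delta/2$, \textsc{Sieve}$(K)$ adds only valid
pivots and \eqref{eq:inv} holds for all $k\le K$. It uses $O(L\sqrt{N/s_K})$ queries plus
$O((L+\log N)\log^4N)$ tosses.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:level} and put $j=K-k$. The failure probability is at most
$\sum_{j\ge0}2^{-L-j-2}\le\delta/2$. The queries number
$O(\sqrt{N/s_K})\sum_{j\ge0}(L+j+2)(4/5)^{j/2}=O(L\sqrt{N/s_K})$. Each level makes
$O((L+\log N)\log^3N)$ tosses, since $L\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $K$ be least with $s_K<1/2$. Run \textsc{Sieve}$(K)$ and output the last pivot $y$. The cost
is $O(L\sqrt N+L\log^7N)=O(L\sqrt N)$.

Assume the event of Lemma~\ref{lem:sieve}, and let $u^*$ be a minimizer. If $\pi(u^*,v)\ge2/3$
for every pivot $v$, then \eqref{eq:series} gives $w_K(u^*)\ge1-\sum_kk2^{-k-7}>1/2$. This
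contradicts $W_K<1/2$. So there is a pivot $v$ with $\pi(u^*,v)<2/3$, and
$x_v\le x_{u^*}+\alpha$ by \eqref{eq:pi}. Either $y=v$, or the validity of $y$ and
\eqref{eq:pi} give $x_y\le x_v+\alpha$.
\end{proof}

\section{Optimal robust quantum minimum finding}\label{sec:robust}

In this section the comparator is fixed. To replace $L$ by $\sqrt L$, we stop the sieve when at
most $L$ elements survive, which costs $O(\sqrt{NL})$ queries apart from the tosses. We then
list the survivors and finish classically.

The listing step is the difficult one. Exact search would solve it if we knew the factor $G$ of
Lemma~\ref{lem:nested}, but $G$ depends on the input, and estimating it to accuracy
$2^{-\Omega(L)}$ is too expensive. However, the listing algorithm depends analytically on $G$,
and the dummy index gives a cheap coin whose bias determines $G$. We first show that these two
properties suffice.

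\subsection{Running an algorithm at an unknown parameter}

Let $\mathbb D=\{z\in\mathbb C:|z-\frac5{12}|\le\frac13\}$ and $I=[\frac14,\frac7{12}]$.

\begin{lemma}[Coherent calibration]\label{lem:cal}
Let $B$ be a unitary circuit with $C_B$ queries that accepts with an unknown probability
$\rho\in[\frac13,\frac12]$. For $z\in I$ let $V(z)$ be a unitary circuit with $C_V$ queries, in
which only the gates between the queries depend on $z$. Suppose that $V$ extends to a
matrix-valued function that is analytic near $\mathbb D$ and has norm at most $2^{cL}$ on
$\mathbb D$, where $c$ is a constant. Then $O(C_V+LC_B)$ queries suffice to prepare a mixed state
$\sigma$ with
\[
\bra0V(\rho)^\dagger\,\sigma\,V(\rho)\ket0\ge1-2^{-L-2}.
\]
\end{lemma}

\begin{proof}
Let $\epsilon$ be a sufficiently small constant multiple of $2^{-L}$.

\emph{A polynomial approximation.} Let $T$ be the Taylor polynomial of $V$ of degree $d$ at
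$5/12$. By Cauchy's estimate, the $j$th Taylor coefficient has norm at most $2^{cL}3^j$. Hence
$\|V-T\|\le2^{cL-d}$ on $I$, and $\|T\|\le2^{cL+d+1}$ on $[0,1]$. Choose $d=O(L)$ so that the
first bound is at most $\epsilon$. Next let
\[
\chi(z)=\Pr\bigl[7n/24\le\mathrm{Bin}(n,z)\le13n/24\bigr],
\]
a polynomial of degree at most $n$. By Hoeffding's inequality, $\chi\ge1-2e^{-n/288}$ on
$[\frac13,\frac12]$ and $\chi\le e^{-n/288}$ on $[0,1]\setminus I$. Choose $n=O(L)$ with
$2^{cL+d+2}e^{-n/288}\le\epsilon$. Define $F=\chi V$ on $I$, and $F=0$ on the rest of $[0,1]$.
Then
\begin{equation}\label{eq:approx}
\|F-\chi T\|\le\epsilon\ \text{ on }[0,1],\qquad\|(\chi T)(\rho)-V(\rho)\|\le2\epsilon .
\end{equation}
With $D=d+n$ we can write
\[
H(\phi):=(\chi T)\bigl(\sin^2(\phi/2)\bigr)=\sum_{|g|\le D}H_g\,e^{ig\phi}.
\]

\emph{The circuit.} Let $Q$ be the least power of two with $Q\ge4D$. Take a clock register with
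basis $\ket a$, $0\le a<Q$. Its Fourier basis is
$\ket{\hat\jmath}=Q^{-1/2}\sum_ae^{ia\phi_j}\ket a$, where $\phi_j=2\pi j/Q$. Put
$z_j=\sin^2(\phi_j/2)$, and let $R$ be the amplification iterate of $B$. First prepare
\[
Q^{-1/2}\sum_a\ket a\otimes R^aB\ket0 ,
\]
which takes $O(LC_B)$ queries. Then, controlled on $\ket{\hat\jmath}$, run $V(z_j)$ on a new
register and set a flag qubit with amplitude $\chi(z_j)$. If $z_j\notin I$, run $V(1/2)$ instead
and leave the flag unset. This takes only $C_V$ queries, because the queries are the same for
all $j$. Declare success if the flag is set and the clock satisfies $Q/4\le a<Q/2$.

\emph{The success component.} The flagged part of the second step is the operator
$\sum_j\ket{\hat\jmath}\bra{\hat\jmath}\otimes F(z_j)$. By \eqref{eq:approx} it is within
$\epsilon$ of
\[
\sum_j\ket{\hat\jmath}\bra{\hat\jmath}\otimes H(\phi_j)=\sum_{|g|\le D}X^g\otimes H_g,
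\qquad\text{where }X\ket a=\ket{a-1\bmod Q}.
\]
By Fact~\ref{fact:aa}, $B\ket0$ is a combination of two orthonormal eigenvectors of $R$, and each
of the two eigenvalues $e^{i\phi}$ satisfies $\sin^2(\phi/2)=\rho$. On such an eigenvector the
clock state is $Q^{-1/2}\sum_ae^{ia\phi}\ket a$. If $Q/4\le a<Q/2$ and $|g|\le D$, then
$0\le a+g<Q$, so the shift does not wrap around. After $\sum_gX^g\otimes H_g$ is applied, the
coefficient of $\ket a$ is therefore
\[
Q^{-1/2}\sum_ge^{i(a+g)\phi}H_g\ket0=Q^{-1/2}e^{ia\phi}\,(\chi T)(\rho)\ket0 .
\]
The vector $(\chi T)(\rho)\ket0$ is the same for all $Q/4$ values of $a$ and for both
eigenvectors. By \eqref{eq:approx}, the true success component is thus within $2\epsilon$ of
$\frac12\ket\xi\otimes V(\rho)\ket0$, for a unit vector $\ket\xi$ on the other registers.

Finally apply one round of amplitude amplification to the whole circuit. This multiplies the
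success component by $2+O(\epsilon)$, so the final state has overlap $1-O(\epsilon)$ with
$\ket\xi\otimes V(\rho)\ket0$. Discarding the other registers gives $\sigma$.
\end{proof}

\subsection{Listing the survivors}

\begin{lemma}[Listing]\label{lem:list}
Let $K$ be least with $s_K\le L$, and suppose \eqref{eq:inv} holds for all $k\le K$. The set $S$
of elements that beat all of $P_K$ can be listed, with probability at least $1-\delta/4$, using
$O(\sqrt{NL})$ queries.
\end{lemma}

\begin{proof}
Note that $|S|=W_K\le L$ and $K=O(1+\log(N/L))$.

\emph{The circuit $B$.} Let $J$ be largest with $15J\le K$ and $3^J\le K+1$, so that
$3^J=\Theta(K+1)$. Let $B$ run $A_{15J}$ with $\beta=9^{-J}/2$, and then play its output against
every pivot of $P_K$. This costs $C_B=O(K+1)$ queries. Say that $B$ \emph{yields} $u$ if
$A_{15J}$ accepts with output $u$, and either $u=0$ or $u$ beats all pivots. By
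Lemma~\ref{lem:nested}, $B$ yields $0$ with probability $\rho=G\beta\in[\frac13,\frac12]$. It
yields each $u\in S$ with probability $\rho/M$, where
\[
M=\frac{\beta N}{1-\beta}=\Theta\Bigl(\frac N{(K+1)^2}\Bigr)
\]
is known. If $M<4L$, then $N/L=O(1)$ and $K=O(1)$, and we list $S$ by brute force with
$NK=O(\sqrt{NL})$ queries. So assume $M\ge4L$.

\emph{The amplitudes.} For $t\in[L]$, let $m=m_t$ be the largest odd integer with
$m\sqrt{t/M}\le1/2$. Then $m\sqrt{t/M}\ge1/6$. For $z$ near $\mathbb D$ put $\zeta=\sqrt{zt/M}$,
using the principal root, and define
\[
a_t(z)=\sin(m\arcsin\zeta)
=m\zeta\prod_{j=1}^{(m-1)/2}\Bigl(1-\frac{\zeta^2}{\sin^2(j\pi/m)}\Bigr).
\]
This is the factorization of an odd polynomial of degree $m$ in $\zeta$, so $a_t$ is analytic. On
$\mathbb D$ we have $\frac1{12}\le|z|\le\frac34$, and hence $\frac1{21}\le|m\zeta|\le\frac12$.
Since $\sin(j\pi/m)\ge2j/m$, the product over $j$ has modulus at least
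$1-|m\zeta|^2\pi^2/24\ge7/8$. Thus $|a_t(z)|\ge1/24$ on $\mathbb D$.

Let $\kappa=\sin(\pi/162)<1/50$ and $c_t(z)=\kappa/a_t(z)$, so that $|c_t(z)|<1/2$. The matrix
\[
E_t(z)=\begin{pmatrix}\sqrt{1-c_t(z)^2}&-c_t(z)\\c_t(z)&\sqrt{1-c_t(z)^2}\end{pmatrix}
\]
is analytic near $\mathbb D$ and has norm at most $2$ on $\mathbb D$. Its inverse is its
transpose, and for $z\in I$ it is a real rotation.

\emph{The circuit $V(z)$.} The circuit keeps a list with $L$ initially empty slots. It runs
stages $t=L,L-1,\dots,1$ coherently, each on fresh workspace. An outcome of $B$ is \emph{new} if
it yields an element of $[N]$ that is not yet in the list. Stage $t$ has four steps.
\begin{enumerate}
\item[(i)] Run $B$ with $(m_t-1)/2$ rounds of amplification towards new outcomes.
\item[(ii)] Apply $E_t(z)$ to an extra qubit in state $\ket0$.
\item[(iii)] Apply $40$ rounds of amplification to the circuit (i)--(ii), towards the event that
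the outcome is new and the extra qubit is $1$.
\item[(iv)] If the outcome is new, copy it into slot $t$.
\end{enumerate}
Earlier slots act only as controls, so we may analyze each of their values separately. The list
only ever contains distinct elements of $S$.

Let $z=\rho$. We claim that at most $t$ elements of $S$ are missing before stage $t$. This is true
for $t=L$. If fewer than $t$ are missing, the claim carries over to $t-1$. If exactly $t$ are
missing, the amplitude of the target event is $a_t(\rho)$ after (i), $\kappa$ after (ii), and
$\sin(81\pi/162)=1$ after (iii). So an element is added with certainty. It follows that
measuring the list in $V(\rho)\ket0$ always gives exactly $S$.

The parameter $z$ enters through $81L$ gates $E_t(z)^{\pm1}$. Hence $V$ extends analytically,
with norm at most $2^{81L}$ on $\mathbb D$. Its cost is
\[
C_V=\sum_{t=1}^LO\bigl((K+1)\sqrt{M/t}\bigr)=O(\sqrt{NL}).
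\]
Also $LC_B=O(L(1+\log(N/L)))=O(\sqrt{NL})$. Apply Lemma~\ref{lem:cal}, with ``$B$ yields $0$'' as
the accepting event, and measure the list.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{\textsc{OptimalRobustQMF}$(\delta)$}\label{alg:main}
\begin{description}
\item[Stage I: Sieving.] Let $K$ be least with $s_K\le L$. Run \textsc{Sieve}$(K)$.
\item[Stage II: Listing.] List the set $S$ of survivors by Lemma~\ref{lem:list}.
\item[Stage III: Classical selection.] While $S\ne\emptyset$, for at most
$\lfloor3\log L\rfloor+1$ rounds, do the following. Give each $y\in S$ a coin that shows heads if
a uniformly random $u\in S$ beats $y$. Apply Lemma~\ref{lem:coin} to $\lceil(2L+2)/|S|\rceil$
copies of each coin. Make the chosen $y$ a pivot, and keep in $S$ only the elements that beat
$y$.
\item[Output:] the last pivot, or an arbitrary element if there is none.
\end{description}
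\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We begin with accuracy. By Lemmas~\ref{lem:sieve} and~\ref{lem:list}, Stages~I and~II succeed
except with probability $3\delta/4$. In a round of Stage~III the average heads probability is at
most $1/2$, so at least a third of the coins have heads probability at most $3/4$. By
Lemma~\ref{lem:coin}, $|S|$ is multiplied by at most $0.76$, except with probability
$2^{-2L-2}$. Each round removes its own pivot from $S$, so there are at most $L$ rounds. All of
them succeed except with probability $L2^{-2L-2}\le\delta/4$. In that case $S$ ends empty, since
$0.76^3<1/2$.

Now no element beats all pivots, so every non-pivot is beaten by some pivot. The last pivot beats
all the earlier ones. It is therefore a king, and by \eqref{eq:pi} its value is at most
$\min_ux_u+2\alpha$.

We turn to the cost. Since $s_K\ge4L/5$ and a toss costs one query, Stage~I uses
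$O(\sqrt{NL}+L\log^4N+\log^5N)$ queries, where $\log^5N=O(\sqrt N)$. Stage~II uses
$O(\sqrt{NL})$ queries and Stage~III uses $O(L\log^4L)$.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c}
\hline
Algorithm&Comparator&Failure probability&Queries\\\hline\hline
\cite{QCR}&fixed or adaptive, density $\Delta$&$\delta$&$\tilde O(\sqrt{N(1+\Delta)}\,L+L^2)$\\
\cite{MPS}&fixed&$1/3$&$O(\sqrt N\polylog N)$\\
Theorem~\ref{thm:bounded}&bounded-error&$\delta$&$O(\sqrt N\,L)$\\
Theorem~\ref{thm:main}&fixed or adaptive&$\delta$&$O(\sqrt{NL}+L\log^4N)$\\\hline
\end{tabular}
\caption{Quantum algorithms that return an element within $2\alpha$ of the minimum.}
\end{table}

\subsection{Lower bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Finding a $1$ in a nonzero string $z\in\{0,1\}^N$ with error $\delta\in[2^{-N},1/3]$ takes
$\Omega(\sqrt{N\log(1/\delta)})$ quantum queries \cite{BCWZ}. Put $x_u=(2\alpha+1)(u-Nz_u)$. All
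gaps exceed $2\alpha$, so the comparator is exact, and it can be simulated with four queries to
$z$. The minimizer is the only correct output and the only king, and it satisfies $z_u=1$.
\end{proof}

Say that an algorithm has \emph{classical pivots} if each query compares a classically specified
element $y$ with a superposition of elements. Such a query commits the adaptive adversary only on
the pairs containing $y$. For these algorithms the bound of \cite{QCR} is tight up to logarithms.

\begin{theorem}\label{thm:classical}
Let $\alpha>0$, and let $\Delta$ be an integer with $1\le\Delta+1\le N/2$. Suppose that an
algorithm with classical pivots solves Problem~\ref{prob:min} with probability at least $2/3$
against the adaptive adversary, on all lists in which each element has at most $\Delta$ others
within distance $\alpha$. Then it makes $\Omega(\sqrt{N(1+\Delta)})$ queries.
\end{theorem}

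\begin{proof}
Take $D=\Delta+1$ disjoint blocks of $n=\lfloor N/D\rfloor\ge2$ indices. A vector $z\in[n]^D$
selects the index $(b,z_b)$ in each block $b$. The unselected indices get values above $3\alpha$,
increasing with the index and more than $\alpha$ apart. The selected index in one block $b^*$ gets
value $-3\alpha$, and is the only correct output. The other selected indices get distinct values
in $[0,\alpha]$.

The adversary uses the following rule. When a selected index is first used as a pivot, it loses
to all selected indices that have not yet been pivots. This is legal until the minimum is used as
a pivot, and it does not depend on $b^*$.

Consider the run in which this rule is followed throughout, and count the output as a final
pivot. Each of its queries can be simulated with $O(1)$ queries to the indicator of the selected
set. It agrees with the real run until $(b^*,z_{b^*})$ is a pivot. So for every $z$ and every
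block $b$, the index $(b,z_b)$ is a pivot with probability at least $2/3$. From a $T$-query
algorithm we thus obtain an $O(T+1)$-query algorithm whose output determines each coordinate $z_b$
with probability at least $2/3$.

We bound this algorithm by the adversary method \cite{Amb02}. Choose $z$ and $b$ uniformly, and
obtain $z'$ by changing $z_b$ to a uniformly random different value. The inner product of the
corresponding states $\psi_z,\psi_{z'}$ starts at $1$ and ends with modulus at most $2\sqrt2/3$.
Let $\Pi_i$ project on query position $i$. A query changes the inner product by at most
$2\sum_i\|\Pi_i\psi_z\|\,\|\Pi_i\psi_{z'}\|$, summed over $i\in\{(b,z_b),(b,z'_b)\}$. For
$i=(b,z_b)$,
\[
\mathbb E\|\Pi_i\psi_z\|^2\le\frac1D,\qquad\mathbb E\|\Pi_i\psi_{z'}\|^2\le\frac1{D(n-1)} .
\]
By symmetry and Cauchy--Schwarz, the expected change is at most $4/(D\sqrt{n-1})$. Hence
$T+1=\Omega(D\sqrt n)=\Omega(\sqrt{ND})$. Clearly $T\ge1$, so the theorem follows.
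\end{proof}

\section{Application: sublinear-time hypothesis selection}\label{sec:app}

Let $\mathcal S_{ij}=\{x:p_i(x)>p_j(x)\}$, and let $\hat q$ be the empirical distribution of the
samples. A \emph{Scheff\'e evaluation} computes $p_i(\mathcal S_{ij})$, $p_j(\mathcal S_{ij})$ and
$\hat q(\mathcal S_{ij})$, coherently in $i$ and $j$. As in \cite{QCR}, this takes two queries for
probability masses and one set membership query per sample. The Scheff\'e test \cite{DL} declares
the winner to be the hypothesis whose mass is closer to $\hat q(\mathcal S_{ij})$.

\begin{proof}[Proof of Theorem~\ref{thm:hyp}]
Put $\eta=\varepsilon/16$ and $d_i=\frac12\|p_i-q\|_1$, and let $i^*$ minimize $d_i$. By
Hoeffding's inequality, with probability at least $1-\delta/2$ we have
$|\hat q(\mathcal S_{ij})-q(\mathcal S_{ij})|\le\eta$ for all $i,j$. Fix such samples. We will use
the identity $\frac12\|p_i-p_j\|_1=p_i(\mathcal S_{ij})-p_j(\mathcal S_{ij})$.

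(a) Suppose $y$ wins the test against $v$. Then both masses are within $d_v+\eta$ of the empirical
one, so $\frac12\|p_y-p_v\|_1\le2(d_v+\eta)$. The triangle inequality gives
$d_y+\eta\le3(d_v+\eta)$. A king $y$ of the resulting tournament therefore satisfies
$d_y\le9d_{i^*}+8\eta$. Find one by Theorem~\ref{thm:main} with error $\delta/2$.

(b) Put $e(i,j)=|p_j(\mathcal S_{ij})-\hat q(\mathcal S_{ij})|$. In the same way,
\begin{equation}\label{eq:semi}
e(i,j)\le d_j+\eta,\qquad d_j\le2d_i+\eta+e(i,j).
\end{equation}
Say that $i$ \emph{rejects} $j$ at threshold $\tau$ if $e(i,j)>\tau$. We give a procedure that
either reports $\tau<d_{i^*}+\eta$, or returns some $j$ that $i^*$ does not reject. The first
answer is always correct at $\tau=-\eta$, and any $j$ is correct at $\tau\ge1$. Binary search over
the multiples of $\eta$, with at most $h=O(\log(1/\eta))$ calls, then finds $\tau$ and $j$ with
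$\tau-\eta<d_{i^*}+\eta$ and $e(i^*,j)\le\tau$. By \eqref{eq:semi}, $d_j\le3d_{i^*}+3\eta$, as
required.

Let $\gamma=\delta/(4h)$ and $R=\lceil4\gamma^{-1}\ln N\rceil+2$, and let $r$ be a large constant
times $\gamma^{-1}\log(NRh/\delta)$, rounded up. The procedure keeps a set $P$, initially empty.
Let $S$ be the set of indices that no member of $P$ rejects. Repeat the following at most $R$
times.
\begin{enumerate}
\item Use quantum search \cite{BHMT} to draw $r+1$ independent uniform elements of $S$. If $S$ is
empty, report $\tau<d_{i^*}+\eta$. This is correct by \eqref{eq:semi}, since $i^*$ has been
rejected.
\item Use quantum search to look for an $i\in[N]$ that rejects at least $\gamma r/2$ of the first
$r$ draws. If there is one, add it to $P$. Otherwise return the last draw.
\end{enumerate}
Repeat each search $O(\log(rRh/\delta))$ times. By Chernoff and union bounds, the following hold
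in all rounds of all calls, except with probability $\delta/4$. Every search succeeds, every $i$
that rejects more than $\gamma|S|$ elements of $S$ qualifies in step~2, and no $i$ that rejects
fewer than $\gamma|S|/4$ qualifies. Each addition to $P$ then multiplies $|S|$ by at most
$1-\gamma/4$, so the procedure stops within $R$ rounds. If it returns a draw, then $i^*$ rejects at
most a $\gamma$ fraction of $S$. The last draw is independent of the others, so these errors
contribute at most $h\gamma=\delta/4$ over all calls. Including the choice of samples, the failure
probability is at most $\delta$.

Testing membership in $S$ takes $O(R)$ evaluations, and the test in step~2 takes $O(r)$. The
total is $O(hR^2r\sqrt N\log(rRh/\delta))=\sqrt N\,\delta^{-3}\polylog(N/(\varepsilon\delta))$.
\end{proof}

\section{Discussion and conclusion}

For $\log(1/\delta)=O(N/\log^8N)$, an imprecise comparator is as good as an exact one for quantum
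minimum finding, up to a constant factor in queries and the unavoidable error $2\alpha$. We have
optimized queries only. At constant confidence the algorithm of Theorem~\ref{thm:bounded} needs no
calibration, and for a fixed comparator it uses $\polylog N$ further gates per query.

Three questions remain. For larger $L\le N$, the bounds of Theorem~\ref{thm:main} differ by a
factor of up to $\log^4N$. For bounded-error comparators we do not know whether $L$ can be
replaced by $\sqrt L$, since Lemma~\ref{lem:list} needs all survivors to have the same weight.
Finally, Theorem~\ref{thm:hyp}(b) depends polynomially on $1/\delta$. Zou \cite{Zou} obtains
logarithmic dependence classically, using samples and densities of the hypotheses, and a quantum
version of that algorithm would be of interest.

\begin{thebibliography}{99}
\bibitem{AACS} A.~Aamand, M.~Aliakbarpour, J.~Y.~Chen and S.~Silwal. How fast can you find a good
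hypothesis? COLT 2026. arXiv:2509.03734.
\bibitem{AFJOS} J.~Acharya, M.~Falahatgar, A.~Jafarpour, A.~Orlitsky and A.~T.~Suresh. Maximum
selection and sorting with adversarial comparators and an application to density estimation.
arXiv:1606.02786.
\bibitem{AFHN} M.~Ajtai, V.~Feldman, A.~Hassidim and J.~Nelson. Sorting and selection with
imprecise comparisons. \emph{ACM Trans.\ Algorithms} 12(2), 2015.
\bibitem{Ala} A.~Alase. Quantum signal processing without angle finding. arXiv:2501.07002.
\bibitem{ABS} M.~Aliakbarpour, M.~Bun and A.~Smith. Optimal hypothesis selection in (almost) linear
time. NeurIPS 2024.
\bibitem{Amb02} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J.\ Comput.\ Syst.\
Sci.} 64(4), 2002.
\bibitem{Amb} A.~Ambainis. Quantum search with variable times. arXiv:quant-ph/0609168.
\bibitem{AK} P.~Arora and U.~Kumar. Quantum query complexity of tournament solutions.
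arXiv:2610.39702.
\bibitem{Bae} E.~Bae. Query-optimal quantum minimum finding from numerical estimators.
arXiv:2611.26606.
\bibitem{BK} S.~Ben-David and R.~Kothari. Randomized query complexity can beat certificate
complexity. arXiv:2609.15063.
\bibitem{BKM} O.~Bousquet, D.~Kane and S.~Moran. The optimal approximation factor in density
estimation. COLT 2019.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and
estimation. \emph{Contemp.\ Math.} 305, 2002.
\bibitem{BCWZ} H.~Buhrman, R.~Cleve, R.~de Wolf and C.~Zalka. Bounds for small-error and zero-error
quantum algorithms. FOCS 1999. arXiv:cs/9904019.
\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}.
Springer, 2001.
\bibitem{DH} C.~D\"urr and P.~H{\o}yer. A quantum algorithm for finding the minimum.
arXiv:quant-ph/9607014.
\bibitem{EMM} E.~Even-Dar, S.~Mannor and Y.~Mansour. PAC bounds for multi-armed bandit and Markov
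decision processes. COLT 2002.
\bibitem{GW} M.~de Graaf and R.~de Wolf. On quantum versions of the Yao principle. STACS 2002.
\bibitem{GM} O.~Grossman and D.~Moshkovitz. Amplification and derandomization without slowdown.
arXiv:1509.08123.
\bibitem{HMW} P.~H{\o}yer, M.~Mosca and R.~de Wolf. Quantum search on bounded-error inputs. ICALP
2003. arXiv:quant-ph/0304052.
\bibitem{MPS} N.~S.~Mande, M.~Paraashar and N.~Saurabh. Randomized and quantum query complexities
of finding a king in a tournament. arXiv:2308.02472.
\bibitem{QCR} Y.~Quek, C.~Canonne and P.~Rebentrost. Robust quantum minimum finding with an
application to hypothesis selection. arXiv:2003.11777.
\bibitem{WY} Q.~Wang and M.~Ying. Quantum algorithm for lexicographically minimal string rotation.
\emph{Theory Comput.\ Syst.} 68, 2024.
\bibitem{Zou} L.-Y.~Zou. Hypothesis selection via weighted medians. arXiv:2610.20375.
\end{thebibliography}

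\end{document}
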